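# A Direct Soundness Proof for Reverse-Mode Automatic Differentiation on String Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez-Picallo, Ghica, Sprunger and Zanasi give a reverse-mode differentiation algorithm for simply typed higher-order string diagrams. Their main theorem says that it is sound on diagrams with first-order inputs and outputs, provided that the primitives generate a reverse derivative category and have correct pullbacks. We prove this by one induction on diagrams, with no reduction relation, no normalisation theorem and no separate first-order soundness proof. The argument applies to the rules unchanged whenever each function wire has a definite bundle of sensitivities, as their typing requires. It applies to all remaining diagrams once those bundles are packed into a common type.

**Keywords:** string diagrams, automatic differentiation, reverse derivative categories, logical relations

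## 1 Introduction

This paper concerns the ***soundness*** of ***reverse automatic differentiation (AD)*** in the presence of ***closures***.

In the method of Pearlmutter and Siskind [2008], the sensitivity of a closure consists of the sensitivities of the values it captures. Alvarez-Picallo et al. [2021], henceforth AGSZ, formulate this method on simply typed, recursion-free string diagrams. Their main result (Theorem 3.6) says that it computes the reverse derivative of every diagram with first-order inputs and outputs, whatever higher-order structure occurs inside. The only assumption is that the primitives and their pullbacks fit into a reverse derivative category.

Their proof has four stages:

1. The two passes of the algorithm are compositional.
2. The algorithm respects β-reduction.
3. Normalisation removes all higher-order structure from the diagram.
4. The algorithm is sound on what remains.

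Our contribution is a ***direct proof***, in which the diagram is never rewritten. On each wire we record the original value, the transformed value, and the function that carries a sensitivity from that wire back to the input. We say when such a record is *sound*, and check in a few lines per constructor that every diagram preserves soundness (Sec. 3.3). This is a logical relation, close in shape to the one Vákár [2021] uses for a different algorithm. Sec. 5 makes the comparison.

We also make explicit a point of ***typing***. The rules need each function wire to have a definite bundle of sensitivities, and in some diagrams no such assignment exists. Sec. 4 packs the bundles into a common type, which always exists in presheaves. The theorem then holds for every diagram with first-order inputs and outputs, and only one case of the proof changes.

## 2 Higher-order diagrams

### 2.1 Syntax

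We write string diagrams as expressions. A *wire type* is either the type $\mathcal R$ of reals or a function type $A\multimap B$, where $A$ and $B$ are *bundles*, that is, finite lists of wire types. Concatenation of bundles is written $\otimes$, and the empty bundle is $I$. A bundle is *first-order* if all its entries are $\mathcal R$.

Fix primitive operations $op$ between first-order bundles, including addition and zero. Constants are operations with no inputs. *Diagrams* are built from the primitives and the nodes

$$\mathrm{id}:A\to A,\qquad \gamma:A\otimes B\to B\otimes A,\qquad \delta:A\to A\otimes A,$$

$$\omega:A\to I,\qquad \mathrm{ev}:(A\multimap B)\otimes A\to B$$

using composition $f;g$, tensor $f\otimes g$ and abstraction. The abstraction of $g:C\otimes A\to B$ is $\Lambda g:C\to(A\multimap B)$, and we say that it *captures* $C$.

Let $\mathcal C$ be the cartesian category generated by $\mathcal R$, the primitives and their pullbacks (Sec. 3.1), subject to whatever equations these satisfy. Its objects are the first-order bundles. Let $\mathcal K$ be the category of diagrams modulo the cartesian closed laws and the equations of $\mathcal C$.

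The proofs use only that $\mathcal K$ is cartesian closed and receives a product-preserving functor from $\mathcal C$, so they hold for any such $\mathcal K$. We leave this functor implicit, along with the associativity and unit isomorphisms.

### 2.2 Elements

Given an object $Z$ of $\mathcal K$, an *element* of $A$ is a morphism $a:Z\to A$. We write $f(a)$ for $a;f$, $(a,b)$ for pairing, $()$ for the element of $I$, and $h\cdot a$ for $\mathrm{ev}(h,a)$. The β-law then reads

$$(\Lambda g)(c)\cdot a=g(c,a).\tag{$\beta$}$$

The elements of a first-order bundle form a commutative monoid under componentwise addition. A function between commutative monoids is *additive* if it preserves $0$ and $+$.

## 3 The AD algorithm

### 3.1 Transformation rules

The sensitivity of an abstraction depends on what it captures, and the type $A\multimap B$ does not record this. We therefore label each arrow, writing $A\multimap_E B$, where $E$ is the bundle of sensitivities of that wire. Until Sec. 4, labels are first-order bundles. Each type has a *forward type* $A'$ and a *sensitivity type* $A^*$:

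$$\mathcal R'=\mathcal R^*=\mathcal R,\qquad (A\multimap_E B)^*=E,$$

$$(A\multimap_E B)'=A'\multimap\big(B'\otimes(B^*\multimap E\otimes A^*)\big).$$

Both extend to bundles entrywise, so $A'=A^*=A$ when $A$ is first-order.

A diagram is *labelled* if it is well typed with labelled arrows and every abstraction capturing $C$ has label $C^*$. This is the typing that the rules below presuppose. Labels are ignored when the diagram itself is read as a morphism of $\mathcal K$.

Each primitive $op:A\to B$ comes with a *pullback* $op^\star:A\otimes B\to A$. For a labelled diagram $f:A\to B$, the algorithm produces a *forward pass* and a *reverse pass*,

$$\overrightarrow f:A'\to B'\otimes T,\qquad \overleftarrow f:T\otimes B^*\to A^*,$$

where $T$ is a bundle of saved values depending on $f$. The *adjoint* of $f$ is

$$\mathrm{adj}\,f=\overrightarrow f\,;(\mathrm{id}\otimes\Lambda\overleftarrow f)\;:\;A'\to B'\otimes(B^*\multimap A^*).$$

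Its second output is the *backpropagator*. The passes are defined by the following table, in which a bar sets off the saved values when there are any.

| Diagram | Forward pass | Reverse pass |
|---|---|---|
| $\mathrm{id}$ | $a\mapsto a$ | $u\mapsto u$ |
| $\gamma$ | $(a,b)\mapsto(b,a)$ | $(v,u)\mapsto(u,v)$ |
| $\delta$ | $a\mapsto(a,a)$ | $(u,v)\mapsto u+v$ |
| $\omega$ | $a\mapsto()$ | $()\mapsto 0$ |
| $op$ | $a\mapsto(op(a)\mid a)$ | $(a\mid v)\mapsto op^\star(a,v)$ |
| $\mathrm{ev}$ | $(h,a)\mapsto(b\mid k)$, where $h\cdot a=(b,k)$ | $(k\mid v)\mapsto k\cdot v$ |
| $\Lambda g$ | $c\mapsto(\Lambda\,\mathrm{adj}\,g)(c)$ | $u\mapsto u$ |
| $f;g$ | $a\mapsto(c\mid s,t)$, where $\overrightarrow f(a)=(b\mid s)$ and $\overrightarrow g(b)=(c\mid t)$ | $(s,t\mid w)\mapsto\overleftarrow f(s\mid\overleftarrow g(t\mid w))$ |
| $f\otimes g$ | $(a,c)\mapsto(b,d\mid s,t)$, where $\overrightarrow f(a)=(b\mid s)$ and $\overrightarrow g(c)=(d\mid t)$ | $(s,t\mid u,v)\mapsto(\overleftarrow f(s\mid u),\overleftarrow g(t\mid v))$ |

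Up to the order in which wires are listed, these are the rules of AGSZ (Figs. 6 and 7). They process one node $n$ at a time, which is the special case where the diagram is written as a composite of layers $\mathrm{id}\otimes n\otimes\mathrm{id}$. We treat every expression, and hence every order of processing.

### 3.2 Reverse derivatives

Like AGSZ, we assume that $\mathcal C$ is a reverse derivative category [Cockett et al. 2020, Def. 13], that its additive structure is given by the primitive $+$ and $0$, and that $op^\star=\mathsf R[op]$ for every primitive.

Thus each $p:A\to B$ in $\mathcal C$ has a reverse derivative $\mathsf R[p]:A\otimes B\to A$. We need only the following laws, which are contained in axioms [RD.2] to [RD.5] respectively.

- **(D1)** $\mathsf R[p](a,-)$ is additive.
- **(D2)** $\mathsf R[\mathrm{id}](a,u)=u$.
- **(D3)** $\mathsf R[\langle p,q\rangle](a,(u,v))=\mathsf R[p](a,u)+\mathsf R[q](a,v)$, and $\mathsf R[\omega](a,())=0$.
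- **(D4)** $\mathsf R[p;q](a,v)=\mathsf R[p]\big(a,\mathsf R[q](p(a),v)\big)$.

These laws are equations between morphisms of $\mathcal C$. They therefore hold in $\mathcal K$, at arbitrary elements $a,u,v$.

### 3.3 Correctness

Fix first-order bundles $X$ and $Y$, the inputs and outputs of the diagram to be differentiated. Take $Z=X\otimes Y$ in Sec. 2.2, and let $x$ and $y$ be the two projections. They serve as a generic input and a generic output sensitivity.

A *state* of type $A$ is a triple $(a,a',\ell)$. Here $a$ is an element of $A$, $a'$ is an element of $A'$, and $\ell$ is a function from elements of $A^*$ to elements of $X$. We call $\ell$ the *return map*.

States $\sigma=(a,a',\ell)$ of type $A$ and $\tau=(b,b',m)$ of type $B$ have a *concatenation* of type $A\otimes B$:

$$\sigma\otimes\tau=\big((a,b),\ (a',b'),\ (u,v)\mapsto\ell(u)+m(v)\big).$$

Concatenation is associative, with unit $\varepsilon=((),(),0)$. A labelled diagram $f:A\to B$ acts on states by

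$$f_*(a,a',\ell)=\big(f(a),\ b',\ v\mapsto\ell(\overleftarrow f(t\mid v))\big),\qquad\text{where }\overrightarrow f(a')=(b'\mid t).$$

Finally, each $p:X\to B$ in $\mathcal C$ determines a state that carries its true derivative:

$$[p]=\big(p(x),\ p(x),\ \mathsf R[p](x,-)\big).$$

**Definition 3.1.** *Sound* states are defined by recursion on types.

- At $\mathcal R$, they are the states $[p]$ with $p:X\to\mathcal R$ in $\mathcal C$.
- At a bundle, they are the concatenations of sound states, one for each wire.
- At $A\multimap_E B$, a state $\sigma$ is sound if its return map is additive and $\mathrm{ev}_*(\sigma\otimes\tau)$ is sound for every sound $\tau$ of type $A$.

We record two immediate consequences.

**(a)** *Every sound state has an additive return map.* This holds by (D1) at $\mathcal R$ and by definition at function types. Concatenation preserves it because $+$ is associative and commutative.

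**(b)** *The sound states of a first-order bundle $B$ are exactly the $[p]$ with $p:X\to B$ in $\mathcal C$.* Indeed, (D3) gives $[\langle p_1,\dots,p_n\rangle]=[p_1]\otimes\dots\otimes[p_n]$ for every $n\ge0$.

**Lemma 3.2.** *For every labelled diagram $f$, the map $f_*$ takes sound states to sound states.*

*Proof.* We use induction on $f$. Let $\sigma$ and $\tau$ range over sound states. Every sound state of type $A\otimes B$ has the form $\sigma\otimes\tau$, and every state of that form is sound.

*Identity, composition, tensor and symmetry.* The table gives

$$\mathrm{id}_*\sigma=\sigma,\qquad (f;g)_*\sigma=g_*(f_*\sigma),$$

$$(f\otimes g)_*(\sigma\otimes\tau)=f_*\sigma\otimes g_*\tau,\qquad \gamma_*(\sigma\otimes\tau)=\tau\otimes\sigma.$$

The right-hand sides are sound, using the induction hypothesis for $f$ and $g$.

*Copying and discarding.* By (a), the return map $\ell$ of $\sigma$ satisfies $\ell(u+v)=\ell(u)+\ell(v)$ and $\ell(0)=0$. Hence $\delta_*\sigma=\sigma\otimes\sigma$ and $\omega_*\sigma=\varepsilon$, and both are sound.

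*Primitives.* By (b), the input state is some $[p]$. The return map of $op_*[p]$ is $v\mapsto\mathsf R[p](x,\mathsf R[op](p(x),v))$. So $op_*[p]=[p;op]$ by (D4), and this is sound by (b).

*Evaluation.* The state $\mathrm{ev}_*(\sigma\otimes\tau)$ is sound by Definition 3.1.

*Abstraction.* Let $f=\Lambda g$ and $\sigma=(c,c',\ell)$. Then

$$f_*\sigma=\big((\Lambda g)(c),\ (\Lambda\,\mathrm{adj}\,g)(c'),\ \ell\big),$$

and $\ell$ is additive by (a). Take a sound argument $\tau=(a,a',m)$ and write $\overrightarrow g(c',a')=(b'\mid t)$. Three uses of (β) give

$$(\Lambda g)(c)\cdot a=g(c,a),\qquad (\Lambda\,\mathrm{adj}\,g)(c')\cdot a'=(b',k),\qquad k\cdot v=\overleftarrow g(t\mid v),$$

where $k=(\Lambda\overleftarrow g)(t)$. Moreover, $f_*\sigma\otimes\tau$ and $\sigma\otimes\tau$ have the same return map. Comparing the three components, we obtain

$$\mathrm{ev}_*(f_*\sigma\otimes\tau)=g_*(\sigma\otimes\tau).\tag{1}$$

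The right-hand side is sound by the induction hypothesis. Hence $f_*\sigma$ is sound. ∎

**Theorem 3.3 (Soundness).** *Under the assumptions of Sec. 3.2, let $f:X\to Y$ be a labelled diagram with $X$ and $Y$ first-order. There is a morphism $p:X\to Y$ of $\mathcal C$ such that, in $\mathcal K$,*

$$f=p\qquad\text{and}\qquad\mathrm{adj}\,f=\langle p,\ \Lambda\,\mathsf R[p]\rangle.$$

*That is, the adjoint returns the value of $f$, together with a backpropagator that computes its reverse derivative.*

*Proof.* By (D2), the sound state $[\mathrm{id}_X]$ is $(x,x,u\mapsto u)$. By Lemma 3.2 and (b), $f_*[\mathrm{id}_X]=[p]$ for some $p$. Write $\overrightarrow f=\langle f_0,t_0\rangle$. Comparing components, and evaluating the return maps at $y$, gives

$$f(x)=p(x),\qquad f_0(x)=p(x),\qquad \overleftarrow f(t_0(x)\mid y)=\mathsf R[p](x,y).$$

Precomposing the first two equations with $\langle\mathrm{id},0\rangle:X\to Z$ gives $f=f_0=p$. Since $(x,y)=\mathrm{id}_Z$, the third says that $(t_0\otimes\mathrm{id});\overleftarrow f=\mathsf R[p]$. Currying gives $t_0;\Lambda\overleftarrow f=\Lambda\,\mathsf R[p]$. ∎

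**Remark 1.** When $\mathcal K$ is the category of diagrams, $p$ is the only morphism of $\mathcal C$ equal to $f$. To see this, interpret diagrams in the cartesian closed category of presheaves on $\mathcal C$. A morphism of $\mathcal C$ goes to its Yoneda image, and the Yoneda embedding is faithful. So $\mathsf R[p]$ is unambiguously the reverse derivative of $f$ in the statement of AGSZ.

Two further facts come as corollaries. The first equation of the theorem eliminates higher-order structure from $f$. The second shows that equal labelled diagrams with first-order inputs and outputs have equal adjoints.

**Example 3.4.** Consider the example of AGSZ, `let mul y = x * y in mul x + x`, with the usual pullbacks. The wire `mul` captures $x$. Its state is $(\lambda z.\,xz,\ h,\ u\mapsto u)$, where $h\cdot a=(xa,\ \lambda v.(av,xv))$. Applying it to $[\mathrm{id}]$ gives $(x^2,\ x^2,\ v\mapsto 2xv)$. After the final addition, the return map is $v\mapsto 2xv+v$.

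## 4 Closures with different environments

Not every diagram can be labelled. Consider

```
let k = λh. h 1 in k (λz. z) + k (λz. x * z)
```

The two arguments of `k` have labels $I$ and $\mathcal R$, and both must agree with the label of `h`. The rules of Sec. 3.1 then give no simply typed output, because the forward pass needs `k` at two different types.

To state soundness for such a diagram, one must say how bundles of different lengths share a wire. We allow any choice in which unpacking is additive and undoes packing.

**Definition 4.1.** A *packed labelling* types a diagram with labels that are arbitrary commutative monoid objects of $\mathcal K$. An abstraction $\Lambda g$ capturing $C$ may have any label $E$, provided it comes with morphisms

$$\mathrm{in}:C^*\to E,\qquad\mathrm{out}:E\to C^*,$$

where $\mathrm{out}$ is a monoid homomorphism and $\mathrm{in};\mathrm{out}=\mathrm{id}$. Its forward pass is as before, with $\overleftarrow g;(\mathrm{in}\otimes\mathrm{id})$ in place of $\overleftarrow g$ inside $\mathrm{adj}\,g$. Its reverse pass is $\mathrm{out}$. All other rules are unchanged.

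Sec. 3 is the case $\mathrm{in}=\mathrm{out}=\mathrm{id}$.

**Theorem 4.2 (Soundness for all diagrams).** *Under the assumptions of Sec. 3.2, let $f$ be any diagram with first-order inputs and outputs.*

1. *The conclusion of Theorem 3.3 holds for every packed labelling of $f$.*
2. *A packed labelling of $f$ exists in the category of presheaves on $\mathcal K$. The resulting adjoint is a morphism of $\mathcal K$, and the equations of Theorem 3.3 hold in $\mathcal K$.*

*Proof.* (1) Only the abstraction case of Lemma 3.2 changes. The return map of $f_*\sigma$ is now $e\mapsto\ell(\mathrm{out}(e))$, which is additive. Write $\overleftarrow g(t\mid v)=(u,w)$. The return map on the left of (1) sends $v$ to

$$\ell(\mathrm{out}(\mathrm{in}(u)))+m(w)=\ell(u)+m(w),$$

as does the one on the right. The other two components are as before, so (1) still holds.

(2) Presheaves on a small category form a cartesian closed category with countable products. The Yoneda embedding is full and faithful, and it preserves products and exponentials [Mac Lane and Moerdijk 1992, Ch. I].

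In presheaves on $\mathcal K$, label every arrow with $E=\mathcal R^{\mathbb N}$, under componentwise addition. Each $C^*$ is a finite product of copies of $\mathcal R$ and $E$, so it is a power $\mathcal R^S$ with $S$ at most countable. Choose an injection $S\to\mathbb N$. Let $\mathrm{out}$ restrict along it, and let $\mathrm{in}$ extend by zero. This is a packed labelling, so part (1) applies in presheaves.

The objects $X$, $Y$ and $Y\otimes(Y\multimap X)$ come from $\mathcal K$. By fullness the adjoint is a morphism of $\mathcal K$, and by faithfulness the equations hold there. ∎

## 5 Related work

### 5.1 Differentiation of closures

The algorithm and its soundness theorem are due to AGSZ, building on Pearlmutter and Siskind [2008]. Theirs is the only earlier proof of this theorem that we know. Our equation (1) is the counterpart of their β-compatibility calculation (Lemma 3.4).

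Their proof needs an induction for compositionality (Lemma 3.3), a normalisation theorem (Lemma 3.5), and a further induction for first-order soundness. For normalisation they refer to standard arguments such as reducibility, which by itself takes a recursion on types, an induction on terms and an analysis of reduction. Here one recursion on types and one induction on diagrams prove the whole theorem.

Vytiniotis et al. [2019] study two typed forms of differentiable currying and show that equivalent programs have equivalent backpropagators. Recording a closure's environment in its type goes back to typed closure conversion [Minamide et al. 1996], which Smeding and Vákár [2024] apply to AD. Lucatelli Nunes et al. [2026] place varying cotangent spaces inside a common one by retractions in order to treat sum types. Sec. 4 uses the same device for closures.

### 5.2 Logical relations

Definition 3.1 follows the method of Tait [1967]. Its use to show that a higher-order term of first-order type is first-order definable is familiar from Lafont [1988]. Logical relations were applied to AD by Huot et al. [2020] and Barthe et al. [2020], and to an efficient reverse-mode implementation by Krawiec et al. [2022].

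The closest argument is the correctness proof of the CHAD algorithm [Vákár 2021; Vákár and Smeding 2022]. It too relates a value, a transformed value and a cotangent map, and we take the shape of our states from it. CHAD is a cartesian closed functor into a Grothendieck construction over a linearly typed language. The cotangents of functions are copowers, and correctness is proved by gluing, for differentiable real functions. Its authors also describe an elementary form of the relation.

That theorem does not cover the present algorithm, which is not a functor on $\mathcal K$. For example, discarding a real wire inside an abstraction and discarding it outside give equal morphisms, but their adjoints have different types.

Our proof shows that much less structure suffices. Equation (1) replaces the universal property of exponentials in the target. Additivity of the return map replaces linear types, and we never have to prove separately that backpropagators are linear. Working at one generic input replaces the set-theoretic semantics and gives the result for every reverse derivative category $\mathcal C$ as in Sec. 3.2.

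## 6 Conclusion and further work

We have proved the soundness theorem of AGSZ by a single induction on diagrams. Additivity handles copying and discarding, the chain rule handles primitives, and the β-law handles closures. Axioms [RD.1], [RD.6] and [RD.7] of reverse derivative categories are not used.

Like the original theorem, the result does not cover recursion, effects or a first-class derivative operator. For recursion, a natural next step would be a step-indexed form of Definition 3.1.
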